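# Which Risk Criteria Are Independent of the Recurrent State?

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk in an ergodic Markov decision process is often measured through the reward accumulated between visits to a recurrent state. In a continuing task the choice of this state is arbitrary. In this paper we determine which criteria are unaffected by it. For rational rewards, and with no regularity assumptions, they are exactly the functions of two numbers: the lattice span of the episode reward and its adjustment coefficient, which is the reciprocal of the Aumann–Serrano index of riskiness. For real rewards, a monotone criterion of this kind can never reverse the order of the adjustment coefficient. A criterion built from finitely many moments qualifies only if it depends on nothing but the sign of the mean. When the duration of the episode may also be used, the monotone and continuous solutions are exactly the nondecreasing functionals of the exponential utility reward rates.

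## 1. Introduction

In Reinforcement Learning (RL) and in planning for Markov Decision Processes (MDPs), a long trajectory is commonly cut into independent episodes at the visits to a recurrent state $x^*$. For the average reward this is only a computational device. Tamar, Di Castro & Mannor (2012) used the same device to define risk. With $J$ and $V$ denoting the mean and variance of the episode reward $B$, they derived policy gradient algorithms for criteria such as the Sharpe Ratio (SR) $J/\sqrt V$ and the maximization of $J$ subject to a bound on $V$. Such problems are computationally hard (Mannor & Tsitsiklis, 2011), and later work has improved the methods for solving them locally (e.g., Xie et al., 2018).

Here the state $x^*$, which we call the *anchor*, is part of the objective. A finite horizon task has a natural anchor. In a continuing ergodic task every state is equally eligible, and it is natural to ask which criteria select the same policies whichever state is used. We call these criteria *anchor-free*.

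Dependence on the anchor has been studied in regenerative simulation, where Glynn & Iglehart (1987) and Calvin (1994) found particular quantities that are the same for all return states. Another such quantity is the *adjustment coefficient* of ruin theory (Asmussen & Albrecher, 2010), the nonzero root $\kappa$ of
$$\mathbb E\,e^{-\kappa B}=1 .$$
Its invariance follows from the theory of Markov additive processes (Ney & Nummelin, 1987). These results exhibit invariants, but we know of no earlier attempt to determine all of them. In decision theory, Aumann & Serrano (2008) characterized $1/\kappa$ by homogeneity and a duality with risk-averse expected utility agents (see also Meilijson, 2009). Mu et al. (2024) showed that monotone statistics that are additive over independent sums are mixtures of exponential certainty equivalents. We assume neither expected utility nor additivity.

In this work we prove the following.

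(a) On lattice distributions, and so for all rational rewards, a criterion of $B$ is anchor-free if and only if it is a function of $\kappa$ and the lattice span (Theorem 4.2).

(b) For real rewards, an anchor-free criterion respects the order of $\kappa$ if it is monotone. If it is continuous, it is a function of $\kappa$ wherever $\kappa$ is finite (Theorem 4.3).

(c) An anchor-free function of finitely many moments of $B$ depends only on the sign of $J$ (Corollary 4.4).

(d) A continuous criterion of both reward and duration is monotone and anchor-free if and only if it is a nondecreasing functional of the reward rates of Howard & Matheson (1972) (Theorem 5.1).

One argument for variance related criteria is that exponential utility requires the choice of an exponent. Our results show that independence of the anchor leads back to exponential utility, in a form where the distribution determines the exponent.

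Our approach is to merge consecutive episodes until their distribution reaches a normal form. The same algebraic operation, on series with integer coefficients, was used by Boyle, Buzzi & Gómez (2006) to classify strongly positive recurrent Markov shifts by entropy and period. Our setting involves rewards of both signs, and every step must be carried out by a finite chain.

## 2. Framework and Background

In this section we define the problem and show that the anchor can matter a great deal.

### 2.1. Definitions and Framework

We consider MDPs with finite state and action sets and a reward $r(x)$ that depends on the state. Policies are stationary and may be randomized. As in Tamar et al. (2012), we make the following assumption. It holds in particular for all MDPs constructed below.

**Assumption 2.1.** Every policy induces an irreducible and aperiodic Markov chain.

By a *chain* we mean such a transition matrix $P$ together with its rewards. We write $\pi$ for its stationary distribution and $\eta=\sum_x\pi(x)r(x)$ for its average reward. For an anchor $x_0=x$, let
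$$\tau=\min\{k>0: x_k=x\},\qquad B=\sum_{k=0}^{\tau-1}r(x_k).$$
The distribution $F_x$ of $B$ is an *episode law*. A *criterion* is any function $\Phi$ from episode laws to $[-\infty,\infty]$. Constraints are expressed by the value $-\infty$.

**Definition 2.2.** A criterion is *anchor-free* if $\Phi(F_x)=\Phi(F_y)$ for all states $x,y$ of every chain.

Proposition 4.1 shows that this is equivalent to asking only that the optimal policies agree.

For an episode law $F$ other than the point mass $\delta_0$, we define $\kappa(F)$ as follows. It is $+\infty$ if $B\ge0$ almost surely, $-\infty$ if $B\le 0$ almost surely, and $0$ if $\mathbb EB=0$. Otherwise it is the nonzero root of $\mathbb Ee^{-\kappa B}=1$. Statements involving $\kappa$ always exclude $\delta_0$. We say that $F$ is *lattice with span* $h>0$ if its support generates the group $h\mathbb Z$.

### 2.2. The Effect of the Anchor

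Consider an MDP with states $\{1,2,x,y\}$, where $r(1)=1$ and the other rewards are zero. States $x$ and $y$ lead to state 1, which leads to state 2. State 2 repeats with probability $1/2$. Otherwise it leads to $x$ with probability $p$ and to $y$ with probability $1-p$. The two actions give $p=\epsilon$ and $p=1-\epsilon$, so a policy selects some $p\in[\epsilon,1-\epsilon]$.

The sequence of rewards has the same distribution under all policies. However, $B$ is geometric with parameter $p$ at anchor $x$, and with parameter $1-p$ at anchor $y$. The two SRs are therefore $(1-p)^{-1/2}$ and $p^{-1/2}$. The best policy at either anchor has SR $\epsilon^{-1/2}$ and is the worst policy at the other. There is no good compromise either, since every policy has SR at most $\sqrt2$ at one of the two anchors.

## 3. Formulae for a Change of Anchor

We begin with the known invariants. Let $e^{\Lambda(s)}$ be the Perron root of the matrix $A_s(v,v')=e^{sr(v)}P(v,v')$. The function $\Lambda$ is convex and analytic, with $\Lambda(0)=0$ and $\Lambda'(0)=\eta$. The exponential utility reward rate at risk aversion $t$ is
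$$\gamma(t)=-\Lambda(-t)/t,\qquad \gamma(0)=\eta .$$

**Proposition 3.1.** *For every chain and every anchor $x$:*

*(a) $\mathbb E\,e^{sB-\Lambda(s)\tau}=1$ for all real $s$, and $\mathbb Ee^{sB}$ is finite near every zero of $\Lambda$;*

*(b) if $F_x\ne\delta_0$, then $\kappa(F_x)$ is well defined and $\operatorname{sign}(\kappa(F_x)-t)=\operatorname{sign}\gamma(t)$ for all real $t$;*

*(c) the group generated by the support of $F_x$ does not depend on $x$.*

*In particular, $\kappa$ and the span do not depend on the anchor.*

*Proof.* (a) Let $\phi$ be the right Perron vector of $A_s$. The matrix $e^{-\Lambda(s)}A_s(v,v')\phi(v')/\phi(v)$ is stochastic and irreducible. Its probability of returning to $x$, which is one, equals $\mathbb E e^{sB-\Lambda(s)\tau}$. If $\Lambda(s)=0$, then $\mathbb Ee^{s'B}$ is the expectation of $e^{(s'-s)B}$ under this matrix. This is finite for $s'$ near $s$, because return times have exponential tails.

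(b) By (a), $\mathbb Ee^{sB}-1$ has the sign of $\Lambda(s)$, and $\mathbb EB=\eta/\pi(x)$. This settles the cases $B\ge0$ and $B\le0$, and with Jensen's inequality the case $\mathbb EB=0$. In the remaining case $\Lambda(s)>0$ for large $|s|$ and $\Lambda'(0)\ne0$. By convexity, $\Lambda$ has exactly one zero $-\kappa\neq0$, and it is negative precisely between $0$ and $-\kappa$.

(c) Every closed walk can be inserted into some closed walk through $x$. The group is therefore the one generated by the rewards of all closed walks. $\square$

We will also use *random rewards*, which take finitely many values and are drawn independently at each visit. Parts (a) and (b) remain valid with $e^{sr(v)}$ replaced by its expectation.

Next we describe the measures that finite chains can produce. A *block* is a finite Markov chain with state rewards, an initial distribution, and an exit that is reached almost surely. Unreachable states are deleted. A measure is *realizable* if it is a nonnegative multiple of the law of the total reward of a block. We write convolution as a product, $\delta_0$ as $1$, the mass of $a$ as $|a|$, and $1/(1-a)=\sum_{k\ge0}a^k$ when $|a|<1$.

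Connecting blocks in parallel, in series and in a loop shows that realizable measures are closed under sums, products and $a\mapsto1/(1-a)$. If a block has several exits, the law of its reward restricted to one exit is realizable, since conditioning on the exit gives a Markov chain again.

The realizable probability measures are exactly the episode laws. An episode is a block. Conversely, the exit of a block can be connected to its entrance through a zero-reward anchor, followed by a zero-reward state with a self-loop. In particular, finitely supported laws, and laws arising from random rewards, are episode laws.

Suppose that an episode law is split as $F=a+b$, with $a,b$ realizable and $b\ne0$. We think of $b$ as describing *marked* episodes. The reward up to the end of the first marked episode has the law
$$H=\frac b{1-a}=\frac{b}{1-F+b}, \tag{1}$$
and we call $H$ a *merge* of $F$.

**Lemma 3.2.** *For any two states $x\ne y$ of a chain, $F_x$ and $F_y$ have a common merge.*

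*Proof.* For $v,v'\in\{x,y\}$, let $a_{vv'}$ be the law of the reward collected from $v$ until the next visit to $\{x,y\}$, restricted to the event that this visit is to $v'$. Then
$$F_x=a_{xx}+\frac{a_{xy}a_{yx}}{1-a_{yy}} .$$
Marking the second term gives the merge $a_{xy}a_{yx}/((1-a_{xx})(1-a_{yy}))$, which is symmetric in $x$ and $y$. $\square$

The following lemma is a special case of results of Soittola (1976) and O'Cinneide (1990). We include the standard invariant polytope argument.

**Lemma 3.3.** *Let $c_n\ge0$, $n\ge0$, have a rational generating function. Suppose that for some $\zeta>1$ the sequence $\zeta^nc_n$ converges exponentially fast to $C>0$. Then $\sum_nc_n\delta_n$ and $\sum_nc_n\delta_{-n}$ are realizable.*

*Proof.* By partial fractions, $\zeta^nc_n=C+\ell^\top M^nu$ for real vectors $\ell,u$ and a real matrix $M$ of spectral radius less than one. Take a cube $Q$ centered at $0$ and an integer $m\ge1$ with $M^mQ\subseteq Q$. The polytope $\Pi=\operatorname{conv}\bigcup_{0\le j<m}M^jQ$ satisfies $M\Pi\subseteq\Pi$. Shrinking $Q$, we may assume that $|\ell^\top u'|<C$ for all $u'\in\Pi$.

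Let $u_i$ be the vertices of $\Pi$, and write $Mu_i=\sum_jT_{ij}u_j$ with $T$ stochastic. For some $N$ we have $M^Nu=\sum_i\alpha_iu_i$ with $\alpha$ a probability vector. Then
$$c_{N+k}=\zeta^{-N-k}\sum_j(\alpha T^k)_j\,(C+\ell^\top u_j).$$
Consider a block that starts from $\alpha$. At each stage, with probability $1/\zeta$ it collects reward 1 and moves according to $T$, and otherwise it stops. On stopping at $j$, it takes the first of two exits with probability $(C+\ell^\top u_j)/(2C)$. The probability of reward $k$ and the first exit is proportional to $c_{N+k}$. Shifting by $N$ and adding the first $N$ atoms proves the first claim. Negating the rewards proves the second. $\square$

## 4. Anchor-Free Criteria

In this section we first show that several notions of independence from the anchor coincide. We then classify the criteria that satisfy them.

### 4.1. Values, Rankings and Optimal Policies

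**Proposition 4.1.** *The following are equivalent for a criterion $\Phi$.*

*(a) $\Phi$ is anchor-free.*

*(b) In every MDP, the set of $\Phi$-optimal policies is the same at all anchors.*

*(c) In no MDP do two anchors rank two policies in strictly opposite orders.*

*(d) $\Phi(F)=\Phi(H)$ whenever $H$ is a merge of $F$.*

*Proof.* Clearly (a) implies (b) and (c), and (d) implies (a) by Lemma 3.2. For the remaining implications let $F=a+b$ and $H=b/(1-a)$, where we may assume $a\ne0$. Let $\mathcal B$ be a block that begins with a zero-reward state with a self-loop. With probability $|a|$ it then runs a block for $a$ and takes an *unmarked* exit. With probability $|b|$ it runs a block for $b$ and takes a *marked* exit. The exits, and the states $x,y$ below, are states with zero reward.

(b)⇒(d). Let $x$ lead into $\mathcal B$, the marked exit to $y$, and $y$ to $x$. Let the unmarked exit lead to $y$ under action 1 and to $x$ under action 2. Assumption 2.1 holds. At anchor $x$ every policy has law $F$, so all policies are optimal. Hence all policies are optimal at $y$, where the two actions give the laws $F$ and $H$.

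(c)⇒(d). Let $x$ and $y$ lead into copies $\mathcal B_1$ and $\mathcal B_2$ of $\mathcal B$, whose marked exits lead to $y$ and $x$, respectively. Both unmarked exits lead to $x$ under action 1 and to $y$ under action 2.

We arrange that $\mathcal B_i$ pays its rewards only under action $i$. Replace each of its states $v$ by three states $v^0,v^+,v^-$ with rewards $0,r(v),-r(v)$, entered at $v^0$. From $v^0$, action $i$ leads to $v^+$ and the other action leads to $v^-$. State $v^-$ leads to $v^+$. State $v^+$ leads to $v^-$ with probability $1/2$, and otherwise continues as $v$ did. The net reward is $r(v)$ or $0$, as required.

Under every policy all three states can be visited, and the marked exits connect $x$ and $y$ in both directions. Thus Assumption 2.1 holds. Always playing action 1 gives $(F_x,F_y)=(F,H)$, and always playing action 2 gives $(H,F)$. By (c), $\Phi(F)=\Phi(H)$. $\square$

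### 4.2. Lattice Rewards

The next theorem is our main result. It shows that the two invariants of Proposition 3.1 are the only ones.

**Theorem 4.2.** *Let $F$ and $G$ be lattice episode laws with the same span and the same $\kappa$. Then some law $H$ can be reached from each of them by two merges. Consequently, on lattice laws, the anchor-free criteria are exactly the functions of $\kappa$ and the span.*

*Proof.* By scaling and reflection we may assume that the span is 1 and that $\kappa>-\infty$. We identify a measure $g$ on $\mathbb Z$ with the series $g(z)=\sum_ng_nz^n$. Put $z_0=e^{-\kappa}\in[0,\infty)$, and define
$$K(z)=\frac{z+z_0z^{-1}}{1+z_0},\qquad\text{so that}\qquad 1-K(z)=\frac{(1-z)(z-z_0)}{(1+z_0)z}.$$
We show that for all sufficiently large $N$, and then all sufficiently small $\lambda>0$, two merges lead from $F$ to
$$H(z)=\frac{\lambda z^N}{2(1-K(z))+\lambda z^N}. \tag{2}$$
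Since (2) depends on $F$ only through $\kappa$, a common choice of $N$ and $\lambda$ for $F$ and $G$ proves the first claim. The second then follows from Propositions 3.1 and 4.1.

*Step 1: $F(z)$ is rational.* Take a chain with $F_x=F$. For each state $v$, let $d(v)$ be the reward collected before arrival along some fixed walk from $x$ to $v$, with $d(x)=0$. For every possible transition $v\to v'$, the number $r(v)+d(v)-d(v')$ is a difference of rewards of closed walks, and hence an integer. These integers sum to $B$ along an episode. Thus $F(z)$ is given by a matrix geometric series with Laurent polynomial entries, and is rational.

Let $\mathcal A$ be the open annulus of convergence of $F$, taken to be a disc if $\kappa=\infty$. By Proposition 3.1(a), it contains $1$ and $z_0$.

*Step 2: the series $w=(1-F)/(1-K)$ converges on $\mathcal A$ and has nonnegative coefficients.* If $\kappa=\infty$, then $w=\sum_{n\ge0}\mathbb P(B>n)z^n$. If $\kappa$ is finite, then $1-F$ vanishes at $1$ and at $z_0$, and it vanishes twice at $1$ when $\kappa=0$. So $w$ is analytic on $\mathcal A$. Expanding geometric series gives
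$$\frac{-1}{1-K}=\sum_{j\ge1}\alpha_jz^{-j}\quad(|z|>\max(1,z_0)),\qquad \frac{-1}{1-K}=\sum_{j\ge1}\alpha'_jz^{j}\quad(|z|<\min(1,z_0)),$$
with all $\alpha_j,\alpha'_j>0$. Both regions meet $\mathcal A$, so either may be used to compute the Laurent coefficients of $w$. The first gives $w_n=\sum_j\alpha_jF_{n+j}\ge0$ for $n\ge0$. The second gives $w_n=\sum_j\alpha_j'F_{n-j}\ge0$ for $n\le0$.

*Step 3: the first merge.* Marking each episode with probability $1/2$ gives the merge $FU$, where
$$U=\frac1{2-F}=\sum_{k\ge0}2^{-k-1}F^k .$$
The law $F$ charges a positive integer. By rationality and Pringsheim's theorem, $F(z)\to\infty$ as $z$ increases to the outer radius of $\mathcal A$. Since $F(e^s)$ is convex in $s$, the equation $F=2$ has a unique root $\zeta_+>1$ in $\mathcal A$, and this root is simple. If $\kappa$ is finite, there is likewise a simple root $\zeta_-\in(0,1)$.

Consider the closed annulus $\zeta_-\le|z|\le\zeta_+$, or the disc $|z|\le\zeta_+$ if $\kappa=\infty$. There we have $|F(z)|\le F(|z|)\le2$. Equality $F(z)=2$ forces $|z|=\zeta_\pm$ and $(z/|z|)^n=1$ for every $n$ in the support of $F$. Since the span is 1, it forces $z=\zeta_\pm$. These are therefore the only poles of $U$ in this region.

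Let $g$ be either $F$ or $z^Nw$. It is analytic on $\mathcal A$ and positive at $\zeta_\pm$. Subtracting the principal parts of $gU$ at these simple poles shows that
$$\zeta_\pm^{\,n}(gU)_n\ \text{ converges exponentially fast to a positive limit as } n\to\pm\infty. \tag{3}$$
If $\kappa=\infty$, there are no negative powers, and only the plus sign applies.

*Step 4: the second merge.* The support of $FU$ is the additive semigroup generated by the support of $F$. It equals $\mathbb Z$ if $\kappa$ is finite, and contains all large integers if $\kappa=\infty$. For large $N$ it therefore contains the support of $z^NwU$. By (3), for small $\lambda>0$ both
$$b=\lambda z^NwU\qquad\text{and}\qquad a=FU-b$$
have nonnegative coefficients with asymptotics of the form (3). They are realizable by Lemma 3.3, applied separately to the nonnegative and negative powers. Finally,
$$1-FU=2(1-F)U=2(1-K)\,wU .$$
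The factor $wU$ thus cancels from the merge $b/(1-FU+b)$, leaving (2). $\square$

### 4.3. Real Rewards and Moment Criteria

A criterion is *monotone* if $\Phi(F)\ge\Phi(G)$ whenever $F$ stochastically dominates $G$. It is *continuous* if $\Phi(F_j)\to\Phi(F)$ whenever $F_j$ is obtained from a chain for $F$ by replacing its rewards with random rewards that differ from them by at most $\epsilon_j\to0$. The criterion $\kappa$ itself is monotone.

**Theorem 4.3.** *Let $\Phi$ be anchor-free.*

*(a) If $\Phi$ is monotone, then $\kappa(F)>\kappa(G)$ implies $\Phi(F)\ge\Phi(G)$. Hence $\Phi$ is a nondecreasing function of $\kappa$ outside countably many level sets of $\kappa$.*

*(b) If $\Phi$ is continuous, then $\kappa(F)=\kappa(G)\in\mathbb R$ implies $\Phi(F)=\Phi(G)$.*

*Proof.* Fix a real $t$, a number $h>0$, and a chain for $F$ with rate function $\gamma_F$. For $c\in\mathbb R$, replace $r(v)$ by the random reward
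$$h\lfloor (r(v)+c)/h+\xi\rfloor,\qquad \xi\sim\text{Uniform}[0,2].$$
This reward is within $2h$ of $r(v)+c$, and its law is continuous in $c$. The new rate at $t$ is therefore continuous in $c$ and within $2h$ of $\gamma_F(t)+c$. Choose $c$ to make it zero, and call the resulting episode law $F_h$.

Each new reward charges two adjacent points of $h\mathbb Z$, so $F_h$ has span $h$. By Proposition 3.1(b), $\kappa(F_h)=t$. Moreover, every new reward is within $4h$ of $r(v)-\gamma_F(t)$. Construct $G_h$ in the same way. Theorem 4.2 gives $\Phi(F_h)=\Phi(G_h)$.

(a) Take $\kappa(G)<t<\kappa(F)$, so that $\gamma_G(t)<0<\gamma_F(t)$. For small $h$ the construction lowers all rewards for $F$ and raises all rewards for $G$. Thus $\Phi(F)\ge\Phi(F_h)=\Phi(G_h)\ge\Phi(G)$. It follows that the values of $\Phi$ on different level sets of $\kappa$ span intervals with disjoint interiors. Only countably many of these intervals can be nondegenerate.

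(b) Take $t=\kappa(F)=\kappa(G)$, so that $\gamma_F(t)=\gamma_G(t)=0$, and let $h\to0$. $\square$

The exception in (a) is needed. The criterion $\operatorname{sign}\kappa+\frac12\mathbf 1\{\kappa=0,\ F\text{ is lattice}\}$ is monotone and anchor-free.

One might hope to repair the SR by another normalization, such as $J/V$, or by corrections involving skewness and kurtosis. The next corollary rules this out, without monotonicity or continuity.

**Corollary 4.4.** *Suppose that $\Phi$ is anchor-free and depends only on the first $k$ moments of $B$, for some $k\ge1$. Then on laws other than $\delta_0$, it depends only on the sign of $\mathbb EB$.*

*Proof.* Let $F$ and $G$ have means of the same sign. Replacing them by the merges $F/(2-F)$ and $G/(2-G)$, we may assume that their supports are infinite.

A hyperplane meets the curve $\{(u,u^2,\dots,u^k)\}$ in at most $k$ points. The moment vector of $F$ is therefore interior to the convex hull of the curve, and hence to the hull of finitely many of its points. This remains true after moving these points slightly or adding others. An interior point of the hull of a finite set is a convex combination of that set with positive weights. So for all small $h$ there is a finitely supported law $F_h$ on $h\mathbb Z$ with the first $k$ moments of $F$, which charges at least $k+1$ points including $h$. Construct $G_h$ likewise, with the same $h$.

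If the means are zero, both laws have $\kappa=0$ and span $h$, and Theorem 4.2 applies. Suppose that the means are positive, the other case being symmetric. Fix $0<t<\min(\kappa(F_h),\kappa(G_h))$. For a large $L\in h\mathbb N$, add to $F_h$ a mass $q\in[0,2e^{-tL}]$ at $-L$. Restore the total mass and the first $k$ moments by changing the masses at $k+1$ fixed support points. These changes solve a fixed Vandermonde system and are $O(L^ke^{-tL})$, so the masses stay positive.

As $q$ increases, $\mathbb Ee^{-tB}$ moves continuously from below 1 to at least 2. Some $q$ therefore gives a law with $\kappa=t$, span $h$, and the first $k$ moments of $F$. Doing the same for $G_h$ and applying Theorem 4.2 gives $\Phi(F)=\Phi(G)$. $\square$

## 5. Criteria that Use the Episode Duration

The average reward $\mathbb EB/\mathbb E\tau$ does not depend on the anchor, but it uses $\tau$. In this section we consider functions $\Psi$ of the joint law of $(B,\tau)$, for chains with at least two states.

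We call $\Psi$ *anchor-free* if it has the same value at all anchors of each such chain. It is *monotone* if $\Psi(B_1,\tau_1)\ge\Psi(B_2,\tau_2)$ whenever the laws can be coupled with $\tau_1=\tau_2$ and $B_1\ge B_2$. It is *shift-continuous* if $\Psi(B+c\tau,\tau)\to\Psi(B,\tau)$ as $c\downarrow0$. Note that the law of $(B,\tau)$ determines $\gamma$, by Proposition 3.1(a).

**Theorem 5.1.** *A shift-continuous $\Psi$ is monotone and anchor-free if and only if it is a nondecreasing functional of $\gamma$, that is,*
$$\gamma_1(t)\ge\gamma_2(t)\ \text{ for all }t\quad\Longrightarrow\quad\Psi(B_1,\tau_1)\ge\Psi(B_2,\tau_2).$$

We merge episodes until the durations in the two chains have the same law, and then compare the rewards given the duration. The comparison passes from large deviations to stochastic dominance, an idea used for independent sums by Aubrun & Nechita (2009).

**Lemma 5.2.** *Suppose that $\gamma_1\ge\gamma_2$, and let $c>0$. Let $S_{i,m}$ be the reward of the first $m$ steps of chain $i$, started at its anchor and conditioned to be there at time $m$. There is $\beta>0$ such that for all large $m$ and every real $u$, at least one of the following holds:*
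$$\mathbb P(S_{2,m}\ge um)\le e^{-\beta m}\,\mathbb P(S_{1,m}+cm>um), \tag{4}$$
$$\mathbb P(S_{1,m}+cm\le um)\le e^{-\beta m}\,\mathbb P(S_{2,m}<um). \tag{5}$$

*Proof.* By the Perron–Frobenius theorem, $m^{-1}\log\mathbb Ee^{sS_{i,m}}\to\Lambda_i(s)$, which is finite and differentiable. Put $I_i(u)=\sup_{s\ge0}(su-\Lambda_i(s))$. The Gärtner–Ellis theorem (Dembo & Zeitouni, 1998, Theorem 2.3.6) gives, for $u'<u$,
$$\limsup_m\tfrac1m\log\mathbb P(S_{i,m}\ge um)\le-I_i(u)\le\liminf_m\tfrac1m\log\mathbb P(S_{i,m}>u'm).$$
The hypothesis gives $I_1\le I_2$ and $\eta_1\ge\eta_2$.

Let $\bar r$ be the largest mean reward of a cycle in chain 2. Then $S_{2,m}\le\bar rm$, and $\Lambda_2(s)\ge s\bar r-\text{const}$. So the convex function $I_2$ is finite on $[\eta_2,\bar r]$. It vanishes at $\eta_2$ and is positive to the right of it, and hence is strictly increasing on this interval.

Put $u_j=\eta_2+jc/4$, and suppose that $u_j\le u<u_{j+1}$ with $j\ge2$. If $u_j>\bar r$, the left side of (4) is zero. Otherwise it is at most $\mathbb P(S_{2,m}\ge u_jm)$, while the probability on the right is at least $\mathbb P(S_{1,m}>u_{j-3}m)$. In this case
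$$I_1(u_{j-2})\le I_2(u_{j-2})<I_2(u_j).$$
Only finitely many $j$ are involved, so one $\beta>0$ gives (4) for all $u\ge\eta_2+c/2$ and all large $m$.

Negating the rewards replaces $\gamma(t)$ by $-\gamma(-t)$. The same argument, for the negated chains with their roles exchanged, gives (5) for all $u\le\eta_1+c/2$. The two ranges cover $\mathbb R$. $\square$

*Proof of Theorem 5.1.* A functional of $\gamma$ is anchor-free. Under a coupling with $\tau_1=\tau_2$ and $B_1\ge B_2$, Proposition 3.1(a) gives $\gamma_1\ge\gamma_2$. This proves sufficiency.

For necessity, we need merges that add no time steps. Extend a chain by a finite memory that is erased at the anchor $x$. This does not change the law at $x$. Mark each return to $x$ with a probability that depends on the preceding extended state, in such a way that marked and unmarked returns both occur. Splitting $x$ into a marked and an unmarked copy does not change the law at any other state. After unreachable states are deleted, these chains are irreducible. They are aperiodic, since each shares a return time law with its predecessor. Comparing the values of $\Psi$ at $x$, at another state, and at the marked copy shows that such a merge preserves $\Psi$.

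We apply two such merges. The second is a form of the splitting technique of Nummelin (1978).

First, mark each return independently with probability $\epsilon$. Call the resulting episodes *long*, and let $D(z)$ be the generating function of their duration $\tilde\tau$. Let $q(v)$ be the probability that, starting from $v$, the next mark occurs after exactly $N$ steps. For large $N$ and all $v$,
$$\epsilon(1-\epsilon)^N\pi(x)/2\le q(v)\le\epsilon .$$

Second, *accept* a long episode $x_0,\dots,x_n$ with probability $\lambda/q(x_{n-N})$ if $n\ge N$, and never otherwise, where $0<\lambda<\min_vq(v)$. This requires remembering only the last $N$ states. By the Markov property at time $n-N$, the probability of duration $n\geq N$ and acceptance is $\lambda\,\mathbb P(\tilde\tau>n-N)$. Its generating function is $\lambda z^N(1-D(z))/(1-z)$. By (1), the time of the first acceptance has generating function
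$$\frac{\lambda z^N}{1-z+\lambda z^N},$$
which does not depend on the chain.

Now fix a path $x_0,\dots,x_m$ of the original chain from $x$ to $x$, with $m\ge N$. Given this path, the probability that the first acceptance occurs at time $m$ is at most $\epsilon\lambda/q(x_{m-N})$. It is at least $(1-\epsilon)^m$ times this number, as is seen by requiring that there be no earlier marks. It therefore lies between $\lambda(1-\epsilon)^m$ and $2\lambda(1-\epsilon)^{-m}/\pi(x)$. Consequently, the path law given duration $m$ has a density with respect to the path law given $x_m=x$ that lies between $1/C_m$ and $C_m$, where
$$C_m=2(1-\epsilon)^{-2m}/\pi(x).$$

Let $\gamma_1\ge\gamma_2$ and $c>0$, and take $\beta$ from Lemma 5.2. Apply the construction, with the same $\epsilon,N,\lambda$, to chain 1 with all rewards raised by $c$ and to chain 2. Choose $\epsilon$ with $(1-\epsilon)^{-4}<e^\beta$. Then choose $N$ so large that, for all $m\ge N$, the lemma applies and the product of the two constants $C_m$ is at most $e^{\beta m}$.

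The merged durations have the same law. Given any duration $m$, (4) and (5) show that the first merged reward stochastically dominates the second. By monotonicity, $\Psi(B_1+c\tau_1,\tau_1)\ge\Psi(B_2,\tau_2)$. Letting $c\downarrow0$ completes the proof. $\square$

## 6. Gradient Based Optimization

The criterion singled out in Section 4 is well suited to policy gradients. The following facts are consequences of standard risk-sensitive control theory (Howard & Matheson, 1972; Borkar, 2001), and we claim no novelty for them.

**Proposition 6.1.** *Let $\mu$ be a policy with $0<\kappa<\infty$.*

*(a) Suppose that $\mu=\mu_\theta$ is positive and continuously differentiable in $\theta$, and let $Z=\sum_{k<\tau}\nabla\log\mu_\theta(u_k|x_k)$, where $u_k$ is the action at time $k$. Then at every anchor*
$$\nabla\kappa=\frac{\mathbb E[(1-e^{-\kappa B})Z]}{\mathbb E[-Be^{-\kappa B}]},$$
*and the denominator is positive.*

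*(b) If the derivative of $\kappa$ at $\mu$ in the direction of every other policy is nonpositive, then $\mu$ maximizes $\kappa$ globally.*

*Proof.* (a) The matrix $A_{-\kappa}$ has Perron root 1, and deleting the anchor strictly reduces it. So near $(\theta,\kappa)$, the function $\mathbb E_\theta e^{-tB}$ is a convergent matrix geometric series and can be differentiated termwise. It is strictly convex in $t$ and equals 1 at $0$ and at $\kappa$, so its slope at $\kappa$ is positive. Implicit differentiation and $\mathbb EZ=0$ give the formula.

(b) For a policy $\nu$, put $A^\nu(v,v')=e^{-\kappa r(v)}P_\nu(v,v')$, with $\kappa=\kappa(\mu)$. Let $\ell,\phi$ be the positive left and right Perron vectors of $A^\mu$. Differentiating $\Lambda(-\kappa)=0$ shows that the derivative toward $\nu$ is a positive multiple of $-\ell^\top(A^\nu-A^\mu)\phi$. Changing one state at a time gives $A^\nu\phi\ge\phi$ for every $\nu$. The Perron root of $A^\nu$ is then at least 1, so $\kappa(\nu)\le\kappa(\mu)$ by Proposition 3.1(b). $\square$

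## 7. Conclusion

This work determined which episodic risk criteria are independent of the recurrent state. Criteria built from the mean and variance retain only the sign of the mean, whereas the full law of the episode reward retains its adjustment coefficient. This also gives a characterization of the Aumann–Serrano ordering by invariance and monotonicity alone.

A few questions remain open. First, Theorems 4.3 and 5.1 use monotonicity or continuity, and we do not have a complete list of invariants for non-lattice rewards, or for $(B,\tau)$, without these assumptions. Second, our constructions add states, and it would be interesting to know which invariants appear when the number of states is fixed. Lastly, the single-episode direction $(1-e^{-\kappa B})Z$ may have infinite variance, so a simulation based algorithm for $\kappa$ needs its own convergence analysis.
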